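# CONVERSE AND SATURATION THEOREMS FOR CROMBEZ'S METHOD OF PROJECTING ONTO AN INTERSECTION OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the speed of Crombez's method for finding the projection $p$ of a point $v_0$ onto the intersection of finitely many closed convex sets in a Hilbert space. After $k$ steps, the error in the squared distance is at most four times the error of a quadratic penalty approximation with parameter $k$. We show that this order is attained along a subsequence on every individual problem, provided that ties are broken in favour of one set and that some iterate leaves the sphere with diameter $[v_0,p]$. If, in addition, Lagrange multipliers exist or the sets are strongly convex, it is attained at every step. The subsequence bound extends to arbitrary weights, provided that infinitely many iterates lie off that sphere and that the extrapolated relaxation coefficients stay uniformly below an explicit threshold. This threshold is sharp.

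Math. Subj. Class: 41A25; 41A40; 65K05; 90C25

Key words and phrases: best approximation, Haugazeau's method, parallel projection method, converse theorem, saturation.

## 1 Introduction

Let $C_1,\dots,C_r$ be closed convex sets in a real Hilbert space $H$ with nonempty intersection $C^*$. Let $v_0\notin C^*$, let $p$ be the projection of $v_0$ onto $C^*$, and put $d=\|p-v_0\|$. Crombez [9] computes $p$ by combining the scheme of Haugazeau [10] with an extrapolated parallel step of the kind introduced by Pierra [12]. His weights are concentrated on the sets most remote from the current iterate $v_k$, and they determine a relaxation coefficient $\lambda_{k+1}\ge1$. He proves that $v_k\to p$ in norm, without a rate. More general weights are treated in [8].

The known rates are obtained through the gap $e_k=d^2-\|v_k-v_0\|^2$. Pang [11] proved that $e_k=O(1/k)$ for Haugazeau's method under a linear error bound. A similar estimate for one smooth constraint satisfying Slater's condition is in [7]. Pang also gave two examples: a modified problem with two half-spaces on which the order is $1/k$, and an example of slow convergence without the error bound. Such results describe the worst case. They leave open how fast the method is on a given problem, and whether the freedom in the weights can make it faster. For alternating projections, lower bounds on individual planar problems are studied in [3].

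We compare $e_k$ with
$$E(T)=d^2-\min_{z\in H}\Big\{\|z-v_0\|^2+T\max_j\operatorname{dist}(z,C_j)^2\Big\},$$
a function that depends on the problem only. Crombez's weights always give $e_k\le 4E(k)$. Our main result is a converse. Suppose that each step uses a single most remote set, and that at least one iterate lies off the sphere with diameter $[v_0,p]$. For strictly convex sets the latter is automatic unless $v_1=p$. Then, with no other assumption on the sets,
$$\limsup_{k\to\infty}\frac{e_k}{E(k)}\ \ge\ \frac{d-\|v_1-v_0\|}{2d}>0 .$$
If Lagrange multipliers exist at $p$, or if the sets are strongly convex, then $e_k/E(k)$ is even bounded away from zero. It follows that such runs are saturated, in the sense of approximation theory: $e_k$ is never $o(1/k)$, and it is $O(1/k)$ exactly when multipliers exist. Since $\|v_k-p\|\ge e_k/(2d)$, the lower bounds apply to the norm error too, although we claim the exact order only for $e_k$.

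Let $\Lambda$ be the least total norm of a system of multipliers, with $\Lambda=\infty$ if there is none. The upper limit of $e_k/E(k)$ remains positive for arbitrary weights, provided that infinitely many iterates lie off the sphere and $\limsup\lambda_k<\Lambda^2/d^2$. The strict inequality cannot be relaxed.

Two ideas come from elsewhere. The upper bound is an analogue of the $K$-functional estimates for greedy algorithms in [1]. The lower bound starts from the observation of Canon and Cullum [6] and Wolfe [13] that the Frank–Wolfe method can forget an unsuitable vertex only slowly. On polytopes their argument gives, for infinitely many $k$, a bound slightly weaker than $1/k$ (see [5]). We couple this slow forgetting with the growth of an approximate multiplier. This removes the loss and also detects the orders slower than $1/k$.

In section 2 we describe the method and prove the upper bound. In section 3 we construct the approximate multiplier. In section 4 we prove the converse for a subsequence, and in section 5 for the whole sequence. Section 6 contains the examples and the saturation theorem.

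## 2 Comparing the projection method with a penalty approximation

We translate so that $v_0=0$. Let $P_j$ be the projection onto $C_j$, and put
$$\delta_j(z)=\|z-P_jz\|,\qquad \rho(z)=\max_j\delta_j(z),\qquad S(x,y)=\{z:\langle z-y,y-x\rangle\ge0\}.$$

Given $v_k\notin C^*$, choose nonnegative weights $\mu_{k+1}(j)$ with sum 1 such that $Q_k=\sum_j\mu_{k+1}(j)\delta_j(v_k)^2>0$. Put
$$g_k=\sum_j\mu_{k+1}(j)(P_jv_k-v_k),\qquad \lambda_{k+1}=\frac{Q_k}{\|g_k\|^2},\qquad x_{k+1}=v_k+\lambda_{k+1}g_k ,\tag{1}$$
and let $v_{k+1}$ be the projection of $0$ onto $S(0,v_k)\cap S(v_k,x_{k+1})$. If $v_k\in C^*$, the sequence stays constant from then on. We call any such sequence a *run*, and we write $\rho_k=\rho(v_k)$. The relaxation coefficient is always the one in (1). By convexity, $\lambda_{k+1}\ge1$.

*Crombez's weights* are those with $Q_k=\rho_k^2$. A run is *sequential* if each step puts weight 1 on one index $j_k$; then $\lambda_{k+1}=1$. It is *greedy* if, moreover, $\delta_{j_k}(v_k)=\rho_k$. So Crombez's method produces a greedy run when no ties occur, and also when ties are broken in favour of one set.

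Put
$$n_k=g_k/\|g_k\|,\qquad t_k=\|x_{k+1}-v_k\|=\sqrt{\lambda_{k+1}Q_k},\qquad c_k=\langle x_{k+1},n_k\rangle .$$
Then $S(v_k,x_{k+1})=\{z:\langle z,n_k\rangle\ge c_k\}$.

**Lemma 1.**

*We have $g_k\ne0$ and, for all $z\in H$,*
$$c_k-\langle z,n_k\rangle\le\sqrt{\lambda_{k+1}}\;\rho(z).\tag{2}$$
*In a sequential run the right-hand side may be replaced by $\delta_{j_k}(z)$.*

**Proof.**

From $\langle P_jz-P_jv_k,P_jv_k-v_k\rangle\ge0$ we get
$$\langle z-v_k,P_jv_k-v_k\rangle\ge\delta_j(v_k)^2-\delta_j(v_k)\delta_j(z).$$
This settles the sequential case. In general, averaging gives $\langle z-v_k,g_k\rangle\ge Q_k-\sqrt{Q_k}\,\rho(z)$. Taking $z=p$ shows that $g_k\neq0$, and division by $\|g_k\|$ gives (2). $\square$

By (2) and induction, both half-spaces defining $v_{k+1}$ contain $C^*$. Hence every run is well defined, and
$$\sigma_k:=\langle v_k,p-v_k\rangle\ge0 .$$
Equality means that $v_k$ lies on the sphere with diameter $[0,p]$. For $e_k=d^2-\|v_k\|^2$ we have
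$$e_k=\|v_k-p\|^2+2\sigma_k,\qquad \langle p,p-v_k\rangle=e_k-\sigma_k\ge e_k/2,\tag{3}$$
and therefore
$$e_k/(2d)\le\|v_k-p\|\le\sqrt{e_k}.\tag{4}$$
In particular, $v_k\in C^*$ only if $v_k=p$. Put $h_k=\|v_{k+1}-v_k\|$. Since $v_{k+1}$ lies in both half-spaces,
$$e_k-e_{k+1}=h_k^2+2\langle v_k,v_{k+1}-v_k\rangle\ge h_k^2\ge t_k^2 .\tag{5}$$

We now turn to the function
$$E(T)=\max_z\{d^2-\|z\|^2-T\rho(z)^2\},\qquad T\ge0.$$
The maximum is attained, by concavity and coercivity. Let $\Lambda$ be the least constant such that
$$\langle p,p-z\rangle\le\Lambda\rho(z)\quad\text{for all }z\in H,\tag{6}$$
with $\Lambda=\infty$ if there is none. Taking $z=0$ gives $\Lambda\ge d^2/\rho_0\ge d$. We denote the normal cone of $C_j$ at $p$ by $N_{C_j}(p)$.

**Lemma 2.**

*(i) $E$ is positive and nonincreasing, and $E(T)\to0$ as $T\to\infty$.*

*(ii) $TE(T)$ is nondecreasing and tends to $\Lambda^2$.*

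*(iii) $\Lambda<\infty$ if and only if there are Lagrange multipliers, that is, vectors $u_j\in N_{C_j}(p)$ with $\sum_ju_j=-p$. In that case $\Lambda$ is the least value of $\sum_j\|u_j\|$.*

**Proof.**

(i) Monotonicity is clear, and $z=Tp/(1+T)$ gives $E(T)\ge d^2/(1+T)$. A maximizer $z_T$ satisfies $\|z_T\|\le d$ and $\rho(z_T)\le d/\sqrt T$. So its weak cluster points as $T\to\infty$ lie in $C^*$. Hence $\|z_T\|\to d$ and $E(T)\to0$.

(ii) For $0<t\le1$ let $z_t=p+t(z-p)$. Then $\rho(z_t)\le t\rho(z)$ and $d^2-\|z_t\|^2\ge t(d^2-\|z\|^2)$. Thus $E(T/t)\ge tE(T)$, which is the monotonicity. Call the limit $G$. Testing $E(T)$ with $z_{s/T}$ and letting $T\to\infty$ gives
$$G\ge2s\langle p,p-z\rangle-s^2\rho(z)^2\qquad(s>0,\ z\in H),$$
so $\Lambda^2\le G$. If $\Lambda<\infty$, then $d^2-\|z\|^2\le2\langle p,p-z\rangle\le2\Lambda\rho(z)$, so $E(T)\le\Lambda^2/T$.

(iii) If multipliers exist, then $\langle u_j,z-p\rangle\le\langle u_j,z-P_jz\rangle\le\|u_j\|\rho(z)$. Hence $\Lambda\le\sum_j\|u_j\|$. Conversely, (6) says that $-p/\Lambda\in\partial\rho(p)$. By the subdifferential formulas for a maximum and for a distance function [2], $\partial\rho(p)$ is the convex hull of the sets $\{u\in N_{C_j}(p):\|u\|\le1\}$. This gives multipliers with $\sum_j\|u_j\|\le\Lambda$. $\square$

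By the usual sum rules for normal cones, $\Lambda<\infty$ when the sets are polyhedral or when $C^*$ has an interior point.

**Theorem 1.**

*Consider any run with $v_0,\dots,v_{k-1}\notin C^*$, and put $T_k=\sum_{i<k}t_i^2/\rho_i^2$. Then $e_k\le E(T_k/4)$. In particular, for all $k\ge1$, Crombez's weights give*
$$e_k\le E(k/4)\le4E(k),$$
*and equal weights give $e_k\le4rE(k)$.*

**Proof.**

We have $e_0=E(0)$. Suppose that $e_k\le E(T)$, and put $\tau=t_k^2/\rho_k^2$. We look for a point $y$ with
$$\rho(y)\le2\rho_k,\qquad d^2-\|y\|^2-T\rho(y)^2\ge e_k .\tag{7}$$
Let $z$ attain $E(T)$ and put $\varepsilon=\rho(z)$. If $\varepsilon\le2\rho_k$, take $y=z$. Otherwise take $y=v_k+s(z-v_k)$ with $s=\rho_k/(\varepsilon-\rho_k)\in(0,1)$. By convexity, $\rho(y)\le2\rho_k$ and
$$d^2-\|y\|^2\ge e_k+sT\varepsilon^2\ge e_k+4T\rho_k^2,$$
because $\varepsilon^2\ge4\rho_k(\varepsilon-\rho_k)$. So (7) holds in both cases.

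From (7) and (5) we obtain $E(T+\tau/4)\ge e_k-\tau\rho_k^2\ge e_{k+1}$, which completes the induction. Finally, $T_k=\lambda_1+\dots+\lambda_k\ge k$ for Crombez's weights, and $T_k\ge k/r$ for equal weights. Now apply lemma 2. Once a run has reached $p$, the bounds are trivial. $\square$

## 3 Construction of an approximate multiplier along a run

We call a run *nondegenerate* if $\sigma_k>0$ for infinitely many $k$. Such a run never reaches $p$.

For $v_k\notin C^*$, the optimality conditions for the projection onto two half-spaces give $\theta_k,\beta_k\ge0$ with
$$v_{k+1}=\theta_kv_k+\beta_kn_k,\qquad \theta_k\langle v_k,v_{k+1}-v_k\rangle=0,\qquad\langle v_{k+1},n_k\rangle=c_k .\tag{8}$$
Here $\beta_k>0$, since otherwise $v_{k+1}$ would be the projection $v_k$ of $0$ onto $S(0,v_k)$. We take $\theta_0=0$. It follows from (8) that, for every $z$,
$$\langle v_{k+1},v_{k+1}-z\rangle=\theta_k\langle v_k,v_k-z\rangle+\beta_k\big(c_k-\langle z,n_k\rangle\big).\tag{9}$$

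We use this identity in two ways. First, with $z=p$ and $s_k=\langle p-x_{k+1},n_k\rangle\ge0$, it reads
$$\sigma_{k+1}=\theta_k\sigma_k+\beta_ks_k\ge\theta_k\sigma_k .\tag{10}$$
Second, define $M_0=0$ and $M_{k+1}=\theta_kM_k+\beta_k\sqrt{\lambda_{k+1}}$. Then (9) and (2) give an approximate form of (6):
$$\langle v_k,v_k-z\rangle\le M_k\rho(z)\quad\text{for all }z.\tag{11}$$

**Lemma 3.**

*Consider a run that does not reach $p$.*

*(i) For all $T>0$ we have $E(T)\le e_k+M_k^2/T$. If $e_k\to0$, then $\liminf M_k\ge\Lambda$.*

*(ii) Let $1\le\ell<\Lambda^2/d^2$. There is $q\in(0,1)$, depending only on the problem and on $\ell$, such that $c_k\le qd$ whenever $\lambda_{k+1}\le\ell$. For a sequential run with $\rho_0<d$, one may take $\ell=1$ and $q=\rho_0/d$.*

**Proof.**

Suppose that $\langle y,y-z\rangle\le M\rho(z)$ for all $z$. Then $\|z\|^2\ge\|y\|^2-2M\rho(z)$, and so
$$E(T)\le d^2-\|y\|^2+M^2/T.\tag{12}$$
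With $y=v_k$ this is the inequality in (i). Multiply it by $T$, let $k\to\infty$, and then let $T\to\infty$. By lemma 2(ii) we obtain the rest of (i).

For (ii) we may assume that $c_k>0$. Note that $c_k\le\langle p,n_k\rangle\le d$. By (2), we can apply (12) with $y=c_kn_k$ and $M=d\sqrt\ell$. This gives
$$c_k^2\le d^2-\big(E(T)-\ell d^2/T\big).$$
By lemma 2(ii) we can fix $T$ so that the bracket is positive. In a sequential run, lemma 1 with $z=0$ gives $c_k\le\rho_0$. Also $\Lambda\ge d^2/\rho_0>d$ when $\rho_0<d$. $\square$

For greedy runs, nondegeneracy is a mild condition.

**Lemma 4.**

*A greedy run is nondegenerate if and only if $\sigma_m>0$ for some $m$. Equivalently, at least one of the hyperplanes bounding the half-spaces $S(v_k,x_{k+1})$ misses $p$. In that case $\rho_0<d$, and $\theta_k>0$ for all $k\ge1$.*

**Proof.**

We have $\|v_1\|=\rho_0$. Let $k\ge1$ and $v_k\ne p$. If $\theta_k=0$, then (8) and lemma 1 give $\|v_{k+1}\|=c_k\le\rho_0$, contrary to (5). So $\theta_k>0$, and by (10) positivity of $\sigma_m$ passes to all later indices. Also by (10), all $\sigma_k$ vanish exactly when all $s_k$ do. Finally, $\rho_0=d$ would imply $v_1=p$. $\square$

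For example, a greedy run is nondegenerate if the first set used is strictly convex and $v_1\ne p$.

## 4 A lower bound for a subsequence of the sequence $\{e_k\}$

Consider a nondegenerate run with $\lambda_k\le\ell<\Lambda^2/d^2$ for all large $k$. Take $q$ from lemma 3, and put
$$\kappa=\sqrt{\frac{1+q}{1-q}},\qquad L_k=\frac{M_k}{\sqrt\ell}+\|v_k\| .$$
The recursions for $M_k$ and $\sigma_k$ contain the same factor $\theta_k$, over which we have little control. It cancels in the quotient $W_k=L_k/\sigma_k$. The term $\|v_k\|$ in $L_k$ takes care of the steps in which $n_k$ is almost opposite to $v_k$.

**Lemma 5.**

*Suppose that $e_k\to0$, and let $\kappa'>\kappa$. For all large $k$ we have $\sigma_k>0$ and*
$$W_{k+1}\le W_k+\kappa'\frac{h_k}{\sigma_k}=W_k\Big(1+\kappa'\frac{h_k}{L_k}\Big).\tag{13}$$

**Proof.**

Put $u=v_{k+1}/\|v_{k+1}\|$ and $\gamma_k=\langle n_k,u\rangle=c_k/\|v_{k+1}\|$. Since $\|v_k\|\to d$, we have $\limsup\gamma_k\le q<1$. If $\theta_k=0$, then $\gamma_k=1$. So $\theta_k>0$ for large $k$, and by (10) and nondegeneracy also $\sigma_k>0$ for large $k$.

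Split the first equation of (8) into its components along $u$ and orthogonal to $u$. The orthogonal component of $v_k$ equals that of $v_k-v_{k+1}$. Hence
$$\|v_{k+1}\|\le\theta_k\|v_k\|+\beta_k\gamma_k,\qquad \beta_k\sqrt{1-\gamma_k^2}\le\theta_kh_k .\tag{14}$$
These two inequalities hold for every $k\geq 0$. For large $k$ they give
$$L_{k+1}\le\theta_kL_k+\beta_k(1+\gamma_k)\le\theta_k\Big(L_k+h_k\sqrt{\tfrac{1+\gamma_k}{1-\gamma_k}}\Big)\le\theta_k(L_k+\kappa'h_k).$$
Now divide by $\sigma_{k+1}\ge\theta_k\sigma_k$. $\square$

**Lemma 6.**

*If $e_k\to0$, then $\displaystyle\liminf_{k\to\infty}\frac{L_k^2}{ke_k}\le\kappa^2$.*

**Proof.**

Otherwise there are $K>\kappa'>\kappa$ and $m\geq1$ such that, for all $k\ge m$, both (13) and $L_k\ge K\sqrt{ke_k}$ hold. By (5),
$$\log\frac{W_{k+1}}{W_k}\le\frac{\kappa'}{K}\,\frac{h_k}{\sqrt{ke_k}}\le\frac{\kappa'}{2K}\Big(\frac1k+\frac{e_k-e_{k+1}}{e_k}\Big)\le\frac{\kappa'}{2K}\Big(\frac1k+\log\frac{e_k}{e_{k+1}}\Big).$$
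Summation gives
$$\log W_n\le\frac{\kappa'}{2K}\log\frac n{e_n}+O(1).$$
On the other hand, $\sigma_n\le e_n$ by (3), so $W_n\ge K\sqrt{n/e_n}$. Since $\kappa'<K$ and $n/e_n\to\infty$, the two estimates contradict each other. $\square$

**Theorem 2.**

*Consider a nondegenerate run, with arbitrary weights, such that $\lambda_k\le\ell<\Lambda^2/d^2$ for all large $k$. Then, for every $a>0$,*
$$\limsup_{k\to\infty}\frac{e_k}{E(ak)}\ge\frac a{a+\ell\kappa^2},\qquad\limsup_{k\to\infty}ke_k\ge\frac1{\kappa^2}\Big(\frac\Lambda{\sqrt\ell}+d\Big)^2 .\tag{15}$$
*In particular, every nondegenerate greedy run satisfies*
$$0<\frac{d-\rho_0}{2d}\le\limsup_{k\to\infty}\frac{e_k}{E(k)}\le4 .\tag{16}$$

**Proof.**

If the decreasing sequence $e_k$ does not tend to $0$, both upper limits in (15) are infinite. Otherwise lemma 3(i) gives
$$\frac{E(ak)}{e_k}\le1+\frac\ell a\cdot\frac{L_k^2}{ke_k},\qquad\liminf L_k\ge\frac\Lambda{\sqrt\ell}+d,$$
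and (15) follows from lemma 6. For (16), use lemma 4, take $a=\ell=1$ and $q=\rho_0/d$, and apply theorem 1. $\square$

When there are no multipliers, the condition on the relaxation coefficients just says that they are bounded.

## 5 A lower bound for the whole sequence $\{e_k\}$

In this section the run is greedy and nondegenerate. By theorem 1, (4) and (5), we have $e_k\to0$, $v_k\to p$ and $\rho_k=t_k\to0$. We shall show, under either of two hypotheses, that
$$\liminf_{k\to\infty}\sigma_k/e_k>0,\tag{17}$$
and then deduce the lower bound for every $k$.

For $k\ge1$ put $\omega_k=\langle n_k,v_k\rangle/\|v_k\|=(c_k-\rho_k)/\|v_k\|$. By lemma 4 and (8), the vector $v_{k+1}-v_k$ is orthogonal to $v_k$, and its inner product with $n_k$ is $\rho_k$. Therefore
$$\theta_k=1-\frac{\beta_k\omega_k}{\|v_k\|},\qquad v_{k+1}-v_k=\beta_k\Big(n_k-\omega_k\frac{v_k}{\|v_k\|}\Big),\tag{18}$$
$$\rho_k=\beta_k(1-\omega_k^2),\qquad e_k-e_{k+1}=\beta_k\rho_k .\tag{19}$$

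Fix $\bar q\in(\rho_0/d,1)$. For large $k$ we have $\omega_k\le\bar q$. If $c_k>0$, we also have $\omega_k\ge-\rho_k/\|v_k\|$. So, for large $k$,
$$c_k>0\quad\Longrightarrow\quad|\omega_k|\le\bar q\ \text{ and }\ \beta_k\le\frac{\rho_k}{1-\bar q^2}.\tag{20}$$
If $c_k\le0$, then $\omega_k<0$ and $\theta_k\ge1$. Together with (18) and (20), this gives
$$\liminf\theta_k\ge1.\tag{21}$$

We call $C_j$ *strongly convex* if there is $R>0$ such that
$$\langle z-P_jv,P_jv-v\rangle\ge\frac{\delta_j(v)}{2R}\|z-P_jv\|^2\qquad(v\in H,\ z\in C_j).$$
A ball of radius $R$ has this property.

**Lemma 7.**

*If all the sets are strongly convex, then (17) holds.*

**Proof.**

Take a common $R$, so that $s_k\ge\|p-x_{k+1}\|^2/(2R)$. Put $\eta=\min\{1/4,\rho_0/(16R)\}$, and consider only $k$ so large that $\sigma_k>0$ and $\theta_k\ge7/8$. By (10), one step multiplies $\sigma_k/e_k$ by at least $7/8$. So it suffices to show that this ratio does not decrease when it is at most $\eta$. In that case $\|v_k-p\|^2\ge e_k/2$ by (3).

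If $\rho_k\le\|v_k-p\|/2$, then $s_k\ge e_k/(16R)\ge\sigma_k/\|v_k\|$. By (10) and (18), $\sigma_{k+1}\ge\sigma_k$.

If $\rho_k>\|v_k-p\|/2$, then $e_{k+1}\le\frac78e_k$ by (5), while $\sigma_{k+1}\ge\frac78\sigma_k$. $\square$

Without curvature, $s_k$ may vanish from some index on. We then use the greedy choice and the finiteness of the family of sets.

**Lemma 8.**

*If $\Lambda<\infty$, then (17) holds.*

**Proof.**

*Step 1: a potential.* We split $M_k$ according to the sets used. Put $w_j(0)=0$, and let $w_j(k+1)$ be $\theta_kw_j(k)+\beta_k$ if $j=j_k$ and $\theta_kw_j(k)$ otherwise. Then $\sum_jw_j(k)=M_k$. By (9) and lemma 1,
$$\langle v_k,v_k-z\rangle\le\sum_jw_j(k)\delta_j(z)\quad\text{for all }z.\tag{22}$$
Define $w_j^+(k)\le w_j(k)$ in the same way, but add $\beta_k$ only when $j=j_k$ and $c_k>0$. The first inequality of (14) gives $\sum_jw_j^+(k)\ge\|v_k\|$ by induction. Hence
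$$U_k:=\max_jw_j^+(k)\ge\|v_k\|/r.$$
Put $\chi_k=1$ if $c_k>0$ and $w_{j_k}^+(k+1)=U_{k+1}$, and $\chi_k=0$ otherwise. Then $U_{k+1}\le\theta_kU_k+\chi_k\beta_k$.

Let $b=(1-\bar q)d/(r\Lambda)\in(0,1)$. Fix $\varepsilon\in(0,1/10]$ so small that
$$\frac{1-\varepsilon}{1+3\varepsilon-b}\ge1+\frac{2\varepsilon}{1-\bar q^2}.\tag{23}$$
For large $k$ define
$$\Phi_k=M_k+\varepsilon U_k,\qquad D_k=\log\frac{e_k\Phi_k}{\sigma_k},\qquad \xi_k=\frac\Lambda{\theta_k\Phi_k},\qquad y_k=\frac{\Lambda\rho_k}{e_k}.$$
Since $\Phi_k\ge\|v_k\|\ge\rho_0$, it is enough to bound $D_k$ from above.

We have $\Phi_{k+1}\le\theta_k\Phi_k+(1+\varepsilon\chi_k)\beta_k$. With (10), (19) and $\log(1+x)\le x$, this gives
$$D_{k+1}-D_k\le\frac{\beta_k}\Lambda\big((1+\varepsilon\chi_k)\xi_k-y_k\big).\tag{24}$$
By (6) and (3),
$$y_k\ge1-\sigma_k/e_k\ge1/2 .\tag{25}$$
In particular, $\beta_k\le e_k/\rho_k\le2\Lambda$ by (19).

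Lemma 3(i) and (21) show that $\limsup\xi_k\le\Lambda/(\Lambda+\varepsilon d/r)<1$. Fix $\eta\in(0,\varepsilon]$ with $\xi_k\le1-\eta$ for large $k$. From now on $k$ is so large that this bound, (20) and $\theta_k\ge1/2$ all hold. By (24), $D_{k+1}-D_k\le3$.

*Step 2: the steps at which a large potential increases.* Put $B=\log(5\Lambda/\eta)$. Call $k$ *rising* if $D_{k+1}>D_k\ge B$.

Let $k$ be rising. By (24) and (25), $\theta_k\Phi_k<2(1+\varepsilon)\Lambda$. Since $\theta_k\ge1/2$ and $\beta_k\le2\Lambda$, both $\Phi_k$ and $\Phi_{k+1}$ are at most $5\Lambda$. By the choice of $B$,
$$\sigma_k\le\eta e_k,\qquad\sigma_{k+1}\le\eta e_{k+1}.\tag{26}$$
Consequently $\xi_k\le1-\eta\le y_k<(1+\varepsilon\chi_k)\xi_k$. From this chain and (24) we read off
$$\chi_k=1,\qquad y_k<1+\varepsilon,\qquad\theta_k\Phi_k\le(1+3\varepsilon)\Lambda,\qquad D_{k+1}-D_k\le\frac{\varepsilon\beta_k}\Lambda .\tag{27}$$

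*Step 3: the next step compensates.* We claim that $D_{k+2}\le D_k$ for all sufficiently large rising $k$. Suppose not, and let $k\to\infty$ through rising indices for which this fails.

Since $\chi_k=1$, (20) applies. Hence $\beta_k\to0$ and $e_{k+1}/e_k=1-\beta_ky_k/\Lambda\to1$. By (27), $M_{k+1}\le(1+3\varepsilon)\Lambda+\beta_k$. Passing to a subsequence, we may assume that $j_k=j$ is constant and that $w_i(k+1)\to w_i$ for each $i$. From (22) and $\chi_k=1$ we obtain
$$\langle p,p-z\rangle\le\sum_iw_i\delta_i(z)\ \ (z\in H),\qquad\sum_iw_i\le(1+3\varepsilon)\Lambda,\qquad w_j\ge\frac dr .\tag{28}$$

Consider the point $z_k=v_k+(1-\omega_k^2)(v_{k+1}-v_k)$ of the segment $[v_k,v_{k+1}]$, and put $\rho_k^*=\max\{\rho_k,\rho_{k+1}\}$. By convexity, $\delta_i(z_k)\le\rho_k^*$ for all $i$. By (18) and (19),
$$z_k-P_jv_k=-\rho_k\omega_kv_k/\|v_k\|,$$
so $\delta_j(z_k)\le\bar q\rho_k^*$. By (3) and (26), $\langle p,p-z_k\rangle\ge(1-\varepsilon)e_{k+1}$. Inserting $z_k$ in (28) therefore gives
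$$(1-\varepsilon)e_{k+1}\le(1+3\varepsilon-b)\Lambda\rho_k^* .$$
By (23), $\Lambda\rho_k^*/e_{k+1}\ge1+2\varepsilon/(1-\bar q^2)$. But $\Lambda\rho_k/e_{k+1}=y_ke_k/e_{k+1}<1+2\varepsilon$ for large $k$ in our subsequence. For these $k$ it follows that
$$\rho_{k+1}>\rho_k,\qquad y_{k+1}\ge1+\frac{2\varepsilon}{1-\bar q^2}.$$
By (19) and (20), $\beta_{k+1}\ge\rho_{k+1}>\rho_k\ge(1-\bar q^2)\beta_k$. Now (24), applied at $k+1$, yields
$$D_{k+2}-D_{k+1}\le-\frac{\beta_{k+1}}\Lambda\cdot\frac\varepsilon{1-\bar q^2}\le-\frac{\varepsilon\beta_k}\Lambda .$$
Together with (27) this gives $D_{k+2}\le D_k$, a contradiction.

*Step 4: conclusion.* Let all of the above hold from the index $m$ on, and put $B'=\max\{B+3,D_m\}$. If $k\ge m$ and $D_k\le B'<D_{k+1}$, then $k$ is rising, so $D_{k+2}\le B'$. Hence $D_k\le B'+3$ for all $k\ge m$. $\square$

**Theorem 3.**

*Suppose that Lagrange multipliers exist at $p$, or that all the sets are strongly convex. For each nondegenerate greedy run there is $c>0$ such that, for every $k\ge1$,*
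$$cE(k)\le e_k\le4E(k),\qquad\|v_k-p\|\ge\frac c{2d}E(k).$$

**Proof.**

By lemma 7 or lemma 8, there are $\eta>0$ and $m$ such that $\sigma_k\ge\eta e_k$ and (13) hold for $k\ge m$. By the Cauchy–Schwarz inequality and (5),
$$W_n-W_m\le\frac{\kappa'}\eta\sum_{k=m}^{n-1}\frac{h_k}{e_k}\le\frac{\kappa'}\eta\Big(n\sum_{k=m}^{n-1}\frac{e_k-e_{k+1}}{e_ke_{k+1}}\Big)^{1/2}\le\frac{\kappa'}\eta\sqrt{\frac n{e_n}} .$$
Here $\ell=1$, so $M_n\le L_n\le e_nW_n=O(\sqrt{ne_n})$. Lemma 3(i) with $T=n$ now gives $E(n)=O(e_n)$. Since every $e_k$ is positive, the constant can be adjusted to cover the first indices. The remaining inequalities are theorem 1 and (4). $\square$

We do not know whether theorem 3 remains true when the sets satisfy neither hypothesis.

## 6 Sharpness of the hypotheses and saturation of the method

Nondegeneracy cannot be omitted. If all the sets are affine, every $s_k$ vanishes, so our lower bounds do not apply. Indeed, for two intersecting lines in the plane a greedy run reaches $p$ in at most two steps.

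The following example shows that the threshold in theorem 2 is sharp for each value of $\Lambda/d$ in $(1,\infty]$.

**Example.** Let $0<a\le1$, $b=\sqrt{1-a^2}$ and $A>b$. In $\mathbb R^2$ let $C_1$ and $C_2$ be the unit discs with centres $(A,\pm a)$, and let $v_0=0$. Then $p=(A-b,0)$, and the inner unit normals at $p$ are $(b,\pm a)$. By lemma 2(iii), $\Lambda=d/b$ if $a<1$ and $\Lambda=\infty$ if $a=1$.

For $a<1$, $E(T)$ has order $1/T$. For $a=1$, symmetry gives
$$E(T)=\max_{0\le u\le2A}\Big\{2Au-u^2-T\big(\sqrt{1+u^2}-1\big)^2\Big\}.$$
On this interval $\sqrt{1+u^2}-1$ lies between two positive multiples of $u^2$, so $E(T)$ has order $T^{-1/3}$.

The two discs are equally remote from $v_0$, and Crombez's rule permits both of the following runs.

(a) Break all ties in favour of one disc. Then $v_1$ is off the horizontal axis, so $v_1\ne p$ and the run is nondegenerate. By theorem 3, $e_k$ has exact order $1/k$ if $a<1$ and $k^{-1/3}$ if $a=1$.

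(b) Use equal weights. The iterates stay on the axis, so the tie persists. Writing $v_k=(A-u_k,0)$, we find from (1) that
$$\lambda_{k+1}=1+\frac{a^2}{u_k^2},\qquad u_{k+1}=\frac{\sqrt{u_k^2+a^2}-a^2}{u_k}.$$
This is Newton's method for the strictly convex function $\sqrt{u^2+a^2}-1$, so $u_k$ decreases strictly to $b$. The convergence is quadratic if $a<1$, and $u_{k+1}\le u_k/2$ if $a=1$. The run is nondegenerate, since $\sigma_k=(A-u_k)(u_k-b)>0$ for $k\ge1$.

In run (b) every $\lambda_k$ is smaller than $\Lambda^2/d^2$, the coefficients increase to that value, and $e_k/E(k)\to0$. So the condition $\limsup\lambda_k<\Lambda^2/d^2$ cannot be weakened to $\lambda_k<\Lambda^2/d^2$ for all $k$. The example also shows that the treatment of ties matters in (16) and in theorem 3.

We end by collecting the consequences for Crombez's method, stated for an arbitrary starting point.

**Theorem 4.**

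*Let $\{v_k\}$ be generated by Crombez's method with one most remote set used at each step. Suppose that some $v_k$ lies off the sphere with diameter $[v_0,p]$. Then the following statements hold.*

*(i) Neither $e_k$ nor $\|v_k-p\|$ is $o(1/k)$.*

*(ii) $e_k=O(1/k)$ if and only if*
$$v_0-p\in N_{C_1}(p)+\dots+N_{C_r}(p).$$
*In that case there is $c>0$ with $c/k\le e_k\le4\Lambda^2/k$ for every $k\ge1$.*

*(iii) If $H=\mathbb R^n$ and the sets are semialgebraic, there is a rational $\alpha\in(0,1]$, depending only on the problem, such that $0<\limsup k^\alpha e_k<\infty$.*

*(iv) Let $e_k'$ be the gap of the run with equal weights on the same problem. Then*
$$\liminf_{k\to\infty}\frac{e_k'}{e_k}\le\frac{8rd}{d-\rho_0}.$$
*In particular, choosing the most remote set never gives $e_k=o(e'_k)$.*

**Proof.**

The run is greedy, and it is nondegenerate by lemma 4. Statement (i) follows from (15) and (4).

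If $\Lambda=\infty$, then $ke_k$ is unbounded by (15). If $\Lambda<\infty$, then $E(1)/k\le E(k)\le\Lambda^2/k$ by lemma 2(ii), and theorem 3 applies. With lemma 2(iii) this proves (ii).

In (iii) the function $E$ is semialgebraic, by the Tarski–Seidenberg theorem. A positive semialgebraic function of $T$ is asymptotic at infinity to $cT^{-\alpha}$ with $c>0$ and $\alpha$ rational (see [4]). Lemma 2 gives $0<\alpha\le1$, and (16) finishes the argument.

Finally, (iv) follows from (16) and the bound $e_k'\le4rE(k)$ of theorem 1. $\square$
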